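# A Short Proof of Community Recovery via Time-Decayed Line Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-decayed line graphs embed the edges of a temporal network using shared endpoints and closeness in time. Chanpuriya et al. (2022) show that, in expectation, the resulting node embeddings distinguish the two communities of a temporal stochastic block model. Their proof enumerates paths of length two, block by block. We give a shorter argument that examines a single coordinate. The theorem as stated follows from two cancellations in one sum, and needs neither of its nondegeneracy hypotheses. The original proof establishes a different and more informative fact, about the coordinates of edges that avoid the embedded node. We derive that fact too, with all of its constants, from one formula.

## 1 Introduction

A temporal network records who interacted with whom, and when. Chanpuriya et al. (2022) represent each interaction by its row in the adjacency matrix of a *time-decayed line graph* (TDLG), and each node by the average of the rows of its interactions. Their main theorem, Proposition 4.2 of that paper, concerns a random network with two communities and two time periods. Suppose the decay factor $\gamma$ between the periods is not $1$, and the fractions $\alpha_1,\alpha_2$ of intra-community edges are not both $1/2$. The theorem says that the node embeddings formed from the expected matrices then distinguish the communities.

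The only earlier proof we know is in Appendix A.1 of that paper. It counts eight kinds of two-edge paths to obtain the sums of three blocks of an embedding vector. It then divides by the block sizes and completes a table of twelve values by symmetry.

We instead fix one edge and look only at its coordinate. This fixes the second edge of each path, so only single edges remain to be counted, and their mean number is immediate from the model. Writing the communities as signs then handles every block at once.

The original statement and its proof concern two different matrices. The statement multiplies the expected incidence matrix by the expected TDLG adjacency matrix. The proof evaluates expected embedding entries at edges that do not touch the node. To retain the full strength of the result, we prove both versions (Propositions 4.1 and 4.2 below). Each proof starts from the definitions, and neither uses the other.

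## 2 Methodology

The constructions in this section and the next are those of Chanpuriya et al. Consider $n$ nodes and $m$ temporal edges, where edge $e$ has time $t_e$. In the incidence matrix $B\in\mathbb R^{n\times m}$, the entry $B_{ie}$ is the number of endpoints of $e$ equal to $i$.

**Definition 1 (Time-Decayed Line Graph).** Given a time scale $\sigma_t>0$, the TDLG adjacency matrix $A\in\mathbb R^{m\times m}$ has entries
$$
A_{ef}=\exp\!\Big(-\frac{(t_e-t_f)^2}{2\sigma_t^2}\Big)\sum_j B_{je}B_{jf}. \tag{1}
$$

**Definition 2 (Mean-Edge Node Embeddings).** The node embeddings are the rows of $\tilde BA$, where $\tilde B$ is $B$ with its rows rescaled to sum to $1$.

## 3 Demonstrative Example

**Definition 3 (Temporal SBM).** Split $n\ge4$ nodes into communities $U,V$ of size $n/2$. Fix an integer $\Delta>0$ and $\alpha_1,\alpha_2\in(0,1)$. Each period $p\in\{1,2\}$ has three classes of edges:

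| Class | $(U\times U)_p$ | $(V\times V)_p$ | $(U\times V)_p$ |
|---|---|---|---|
| Number of edges | $\alpha_p\Delta n/4$ | $\alpha_p\Delta n/4$ | $(1-\alpha_p)\Delta n/2$ |

These numbers are assumed to be integers. An edge receives a uniform pair of endpoints from the product set naming its class, and a time from $\mathcal N(\mu_p,\sigma_p^2)$. All draws are independent.

Appendix A.1 checks that the treatment of self-loops and repeated edges does not affect the conclusions. As in the original theorem, we set $\sigma_1=\sigma_2=0$. The exponential in (1) is then $1$ within a period, and between periods it is
$$
\gamma=\exp\!\big(-(\mu_1-\mu_2)^2/(2\sigma_t^2)\big)\in(0,1].
$$

For an illustration, take the values $\alpha_1=0.9$ and $\alpha_2=0.1$ used by Chanpuriya et al. In units of $\Delta/n$, two nodes of the same community share on average $1.8$ edges in period 1 and $0.2$ in period 2. For nodes of different communities these numbers are reversed, so the totals reveal nothing. Viewed from an edge of period 1, however, the decayed totals are $1.8+0.2\gamma$ and $0.2+1.8\gamma$, which differ whenever $\gamma\ne1$. The proof of Proposition 4.2 shows that the embedding coordinates measure these decayed totals.

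## 4 Theoretical Discussion

Expected embedding entries have order $1/n$. We therefore say that an embedding matrix *distinguishes the communities* if some column, multiplied by $n$, takes one value on $U$ and another on $V$, with a gap bounded away from zero as $n\to\infty$. In particular, a threshold on one coordinate recovers the partition.

We begin with the theorem as stated. Write $\bar A=\mathbb EA$ and $\bar B=\mathbb EB$. The entry $\bar B_{ie}$ is $4/n$ if $e$ lies inside the community of $i$, is $0$ if it lies inside the other community, and is $2/n$ if it crosses. Each row of $\bar B$ thus sums to $2\Delta$, and the mean-edge node embeddings formed from the expected matrices are
$$
X=\frac{1}{2\Delta}\bar B\bar A .
$$

**Proposition 4.1 (Recovery from the Expected Matrices).** *For all $\alpha_1,\alpha_2\in(0,1)$ and $\gamma\in(0,1]$, the matrix $X$ distinguishes the communities. Specifically, for every $n$, nodes in the same community have equal rows, and*
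$$
n(X_{uf}-X_{vf})\ge4\alpha_1\qquad\text{for all }u\in U,\ v\in V,\ f\in(U\times U)_1 .
$$

*Proof.* Nodes in the same community have equal rows in $\bar B$, and hence in $X$. Consider
$$
2\Delta\,(X_{uf}-X_{vf})=\sum_e(\bar B_{ue}-\bar B_{ve})\,\bar A_{ef}.
$$
If $e$ crosses, the first factor is zero. If $e$ lies inside $V$, it cannot meet $f$, so the second factor is zero. The remaining edges lie inside $U$, and for them both factors are positive. Hence $X_{uf}>X_{vf}$.

For the size of the gap, keep only the $\alpha_1\Delta n/4$ terms with $e\in(U\times U)_1$. Their first factor is $4/n$. Their second factor is at least $8/n$, since each endpoint of $e$ equals each endpoint of $f$ with probability at least $2/n$. The sum is therefore at least $8\alpha_1\Delta/n$. ∎

This proves the original statement. The hypotheses on $\gamma$ and $\alpha_1,\alpha_2$ were not needed because $\bar B$ already records which classes of edges can touch a node. They become necessary when, as in the original proof, we use only edges that avoid the node. Keeping that proof's normalization by the expected degree, define
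$$
Z_{if}=\frac1{2\Delta}\,\mathbb E\big[(BA)_{if}\ \big|\ i\text{ is not an endpoint of }f\big].
$$
By symmetry, nodes in the same community have equal rows in $Z$.

Let $s_i=1$ on $U$ and $s_i=-1$ on $V$, and put $\beta_p=2\alpha_p-1$. For an edge $f=(w,z)$, let $\tau_f=(s_w+s_z)/2$. This number depends only on the class of $f$.

**Proposition 4.2 (Recovery from Non-Incident Edges).** *For every node $i$ and every edge $f$ of period $p$,*
$$
nZ_{if}=1+\gamma+s_i\tau_f\,(\beta_p+\gamma\beta_{3-p})+O(1/n), \tag{2}
$$
*with error at most $8/(\Delta n)$ in absolute value. If $\gamma\neq1$ and $(\alpha_1,\alpha_2)\ne(\tfrac12,\tfrac12)$, then $Z$ distinguishes the communities.*

*Proof.* For $j\ne i$, let $N_q(i,j)$ count the edges of period $q$ that join $i$ and $j$. Its mean is $\frac{\alpha_q\Delta n}{4}\cdot\frac8{n^2}$ if $s_i=s_j$, and $\frac{(1-\alpha_q)\Delta n}{2}\cdot\frac4{n^2}$ otherwise. That is,
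$$
\mathbb E\,N_q(i,j)=\frac{\Delta}{n}\,(1+\beta_qs_is_j). \tag{3}
$$
Now condition on $f=(w,z)$, where $w,z\ne i$. The sum in (1) equals $B_{we}+B_{ze}$, and for $j\ne i$ the product $B_{ie}B_{je}$ indicates whether $e$ joins $i$ and $j$. Therefore
$$
(BA)_{if}=N_p(i,w)+N_p(i,z)+\gamma\big(N_{3-p}(i,w)+N_{3-p}(i,z)\big). \tag{4}
$$
The edges are independent, so the conditioning only removes the contribution of $f$ itself from the means of the first two terms. That contribution is at most $8/n^2$ each. Taking expectations in (4), using (3), and multiplying by $n/(2\Delta)$ gives (2).

By (2), the gap in a column $f\in(U\times U)_p$ tends to $2(\beta_p+\gamma\beta_{3-p})$. If this vanishes for both periods, then $\beta_1=-\gamma\beta_2=\gamma^2\beta_1$. Since $0<\gamma<1$, this forces $\beta_1=\beta_2=0$, which is the excluded case. ∎

The calculation holds for each fixed pair $w,z\neq i$. It therefore also applies when $f$ must avoid both of two nodes being compared, as in the original proof. Setting $s_i\tau_f=1,-1,0$ in (2) gives, to leading order, $2/n$ times
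$$
\alpha_p+\gamma\alpha_{3-p},\qquad (1-\alpha_p)+\gamma(1-\alpha_{3-p}),\qquad \tfrac12(1+\gamma),
$$
respectively. These account for all twelve entries of the table of Chanpuriya et al.

Formula (2) also yields their observation that the communities become indistinguishable when $\gamma=1$ and $\alpha_1+\alpha_2=1$, since every $nZ_{if}$ then tends to $2$. By Proposition 4.1, that observation holds for $Z$ but not for $X$.

## 5 Related Work

**Time-decayed line graphs.** The method, the model, the theorem and the limiting values above are due to Chanpuriya et al. (2022). So are the ideas of discarding incident edges and of reading the remaining entries as weighted path counts. Our changes are the cancellation argument for $X$ and the conditioning on one edge for $Z$. We do not use their description of the blocks of $\bar A$.

**Line graphs and incidence matrices.** Identity (4) is a time-weighted form of the classical fact that $BB^\top$ agrees with the adjacency matrix off the diagonal (see Cvetković et al., 2007). Evans and Lambiotte (2009) use that fact, along with averaging over incident edges, to relate edge communities to node communities. Lubberts et al. (2021) study the mean and spectrum of random line graphs, including those of static block models.

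**Block models.** The stochastic block model goes back to Holland et al. (1983). Expressing its mean through signs, as in (3), is standard (see Abbe, 2018). The loss of signal when assortative and disassortative layers are added is also familiar for multilayer networks (e.g., Huang et al., 2020).

## 6 Conclusion

A single coordinate suffices to prove the TDLG recovery theorem. For the expected matrices, the difference between the communities is a sum of positive terms. For non-incident edges, it is a decayed combination of $\beta_1$ and $\beta_2$, which under the hypotheses cannot vanish in both periods. Appendix A.2 shows that the second argument also allows positive time variance. Like the original theorem, these results concern expectations, and recovery from one sampled network would need a further argument.

## A Appendix

The proofs in Section 4 do not depend on this appendix.

### A.1 Sampling Conventions

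We sample with replacement and count a self-loop twice, which makes the expected degree exactly $2\Delta$. One could instead forbid self-loops, count them once, or sample each class without replacement. Each variant remains symmetric under permutations within a community and under exchange of the communities, and its common expected degree is $2\Delta(1+O(1/n))$.

In Proposition 4.1, both cancellations remain exact, and the bounds $4/n$ and $8/n$ change by factors $1+O(1/n)$. The same proof applies if $\bar A$ is replaced by the block-constant approximation of Chanpuriya et al., whose diagonal entries on $(U\times U)_1$ are $8/n$.

In Proposition 4.2, identity (4) still holds when $w\ne z$, and the conditional probabilities $8/n^2$ and $4/n^2$ for the other edges change by factors $1+O(1/n)$. The event $w=z$ has probability $O(1/n)$, and on it the right side of (4) remains an upper bound. Hence (2) persists, with a different constant in the error term.

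### A.2 Positive Time Variance

**Proposition A.1 (Recovery with Random Times).** *Allow any $\sigma_1,\sigma_2\ge0$ in Definition 3. If $(\mu_1,\sigma_1)\ne(\mu_2,\sigma_2)$ and $(\alpha_1,\alpha_2)\neq(\tfrac12,\tfrac12)$, then $Z$ distinguishes the communities.*

*Proof.* Put $c_{pq}=\sigma_t^2+\sigma_p^2+\sigma_q^2$. For distinct edges of periods $p$ and $q$, the mean of the exponential in (1) is a Gaussian integral, equal to
$$
K_{pq}=\frac{\sigma_t}{\sqrt{c_{pq}}}\exp\!\Big(-\frac{(\mu_p-\mu_q)^2}{2c_{pq}}\Big).
$$
Times are independent of endpoints, and $f$ is not among the edges counted in (4). Averaging over the times therefore replaces the weights $1,\gamma$ there by $K_{pp},K_{p,3-p}$. With $\beta=(\beta_1,\beta_2)^\top\neq0$, we obtain
$$
nZ_{if}=K_{p1}+K_{p2}+s_i\tau_f\,(K\beta)_p+O(1/n).
$$
It suffices to show that $K$ is invertible. Since $c_{12}=(c_{11}+c_{22})/2$,
$$
K_{12}^2\le\frac{\sigma_t^2}{c_{12}}\le\frac{\sigma_t^2}{\sqrt{c_{11}c_{22}}}=K_{11}K_{22}.
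$$
The first inequality is strict if $\mu_1\ne\mu_2$, and the second is strict if $\sigma_1\ne\sigma_2$. Thus $\det K>0$. ∎
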